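\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposit}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem*{main}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\FF}{\underline{\mathcal F_k}}
\newcommand{\PP}{\underline{\mathcal P_k}}
\newcommand{\Sk}{\underline{\mathcal S_k}}
\newcommand{\dF}{d_{\rm F}}
\newcommand{\dP}{d_{\rm P}}
\newcommand{\dS}{d_{\rm S}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}

\title{Finite Complete Error-Detecting Codes\\ for the Prefix and Factor Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variable-length code over $q\ge2$ letters detects $k$ errors for a metric if its words are pairwise at distance greater than $k$. We ask whether such a code can be both finite and complete. For the factor metric we prove that it can, for every $k\ge1$, and that the optimal average length under the uniform measure is $kq^{\lfloor k/2\rfloor}$ up to absolute constant factors. Every finite prefix or suffix code detecting $k$ errors for this metric has a finite completion that still detects $k$ errors. For $q\ge40$ and $k\ge2$, this fails for some other codes that do have finite completions. For the prefix metric there is no such obstruction, and we determine the least possible maximum length up to an additive $O(k)$.
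\end{abstract}

\section{Introduction}

Suppose that messages are encoded with a variable-length code $X$ over an alphabet $A$ of $q\ge2$ letters, and then sent through a noisy channel. For errors to be detected, the codewords have to be far from each other. For no capacity to be wasted, $X$ should be \emph{complete}: every word should be a factor of some word of $X^*$. Finally, for the code to be stored in a table, it has to be finite. This paper examines whether the three requirements are compatible.

We consider channels that alter the ends of a word. The \emph{prefix}, \emph{suffix} and \emph{factor metrics} $\dP,\dS,\dF$ (see \cite{CP02}) assign to two words $w,w'$ the integer $|w|+|w'|-2|f|$, where $f$ is respectively a longest common prefix, suffix or factor. With the notation of N\'eraud \cite{N23}, a set is \emph{$\PP$-independent} (resp., \emph{$\Sk$-}, \emph{$\FF$-independent}) if any two of its words are at distance greater than $k$ for $\dP$ (resp., $\dS$, $\dF$). Such a code detects $k$ errors and corrects $\lfloor k/2\rfloor$ of them. A \emph{completion} of a code is a complete code containing it.

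N\'eraud \cite{N22,N23} proved that every regular $\PP$- or $\FF$-independent code has a regular completion with the same property. His formulas rely on the method of Ehrenfeucht and Rozenberg \cite{ER86}, and they add infinitely many words to any non-complete code. This leads to the following question, which we have not found in the literature:
\begin{quote}
\emph{Can a finite complete code detect many errors? More precisely, does error detection put any new obstacle in the way of finite completion, and what does it cost in length?}
\end{quote}

For the factor metric, two classical facts suggest that no such code exists once $k\ge2$.

\smallskip\noindent
-- A finite complete prefix code contains two words that differ only in their last letter, and symmetrically for suffix codes. Moreover, a finite complete code with finite deciphering delay is prefix \cite{S66}. The codes we look for must therefore have infinite delay in both directions.

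\smallskip\noindent
-- By Reutenauer's theorem \cite{R85}, the characteristic polynomial of a finite complete code satisfies $X-1=P(A-1)Q$ with $P,Q\in\mathbb Z\langle A\rangle$. Comparing the terms of highest degree gives words $p,s$ with $pAs\subseteq X$. Hence no finite complete code detects even one substitution at an arbitrary position.

\smallskip
Even without any constraint on distances, some finite codes have no finite completion \cite{M67,R77}, and the structure of finite complete codes remains an active subject \cite{DGPR26}. Finite embedding theorems are known for infix and solid codes \cite{L00,L01}, and general embedding methods are given in \cite{KM16}. These produce sets that are maximal in their family but need not be complete.

For a finite set $X$, let $\ell(X)$ be its maximum length and $\lambda(X)=\sum_{x\in X}|x|q^{-|x|}$ its \emph{average length}. Our answer is the following.

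\begin{main}
Let $q\ge2$ and $k\ge1$.

{\rm(i)} Every finite $\FF$-independent code that is prefix or suffix has a finite $\FF$-independent completion. In particular, finite complete $\FF$-independent codes exist.

{\rm(ii)} Every finite complete $\FF$-independent code $Z$ has $\lambda(Z)\ge\frac1{512}kq^{\lfloor k/2\rfloor}$, and there is one with $\lambda(Z)\le600\,kq^{\lfloor k/2\rfloor}$.

{\rm(iii)} If $q\ge40$, some finite $\FF$-independent code has finite completions, none of which is even $\underline{\mathcal F_2}$-independent.

{\rm(iv)} A $\PP$-independent code that has a finite completion has a finite $\PP$-independent one. The least value of $\ell(Z)$ over the finite complete $\PP$-independent codes $Z$ lies in $[m_k-k,\,m_k+2k]$, where $m_k=q^{\lfloor k/2\rfloor}+q^{\lfloor(k-1)/2\rfloor}$.
\end{main}

For the factor metric we do not determine the least \emph{maximum} length: our bounds on it are exponential and doubly exponential in $k$.

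\medskip\noindent
The proofs use the following ideas.

\smallskip\noindent
-- For (i), we compose prefix and suffix codes, a classical operation \cite{BPR10}, so that the length of a new codeword records what its ends look like. The main device is a race between several counters, whose final score reveals both the winner and the target.

\smallskip\noindent
-- The lower bound in (ii) is a packing argument. The upper bound uses markers, in the spirit of Krieger \cite{K82}, and Taylor coefficients at $1$ as check symbols, as in Faure's sequences \cite{F82} and the codes of Rosenbloom and Tsfasman \cite{RT97}. The additional difficulty is to separate words of different lengths. The periodicity of binomial coefficients modulo $q$ does this at constant cost.

\smallskip\noindent
-- For (iii), we show that in any completion, avoiding one family of close pairs creates another one among longer words.

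\smallskip\noindent
-- The short codes in (iv) are built greedily, like lexicographic codes \cite{CS86}.

\medskip
Section \ref{prelim} contains the preliminaries. Section \ref{prefix} treats the prefix metric. Sections \ref{factor}, \ref{obstruction} and \ref{average} prove (i), (iii) and (ii), respectively. Section \ref{conclusion} lists some open questions.

\section{Preliminaries}\label{prelim}

Throughout, $q=|A|\ge2$, $k\ge1$ and $r=\lfloor k/2\rfloor$. We refer to \cite{BPR10} for the theory of codes.

\subsection{Words}

The empty word is $\varepsilon$, the reversal of $w$ is $w^R$, and $\ell(\emptyset)=0$. Reversal exchanges $\dP$ with $\dS$ and preserves $\dF$. We have
$\bigl||z|-|z'|\bigr|\le\dF(z,z')\le\dS(z,z')$. Moreover, $\dF(z,z')\le k$ holds if and only if one can write
\begin{equation}\label{close}
z=ufv,\qquad z'=u'fv',\qquad |u|+|u'|+|v|+|v'|\le k.
\end{equation}
We use the theorem of Fine and Wilf \cite{FW65}: a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$.

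\subsection{Variable-length codes}

A set $X\subseteq A^+$ is a \emph{code} if each word of $X^*$ has only one factorization over $X$. Set $\mu(X)=\sum_{x\in X}q^{-|x|}$.

\begin{theorem}[Sch\"utzenberger; see {\cite[Theorem 2.5.16]{BPR10}}]\label{classic}
A finite code $X$ is complete if and only if it is a maximal code, and if and only if $\mu(X)=1$.
\end{theorem}

Let $B$ be a code and $w,w'\in B^*$. We call $w$ a \emph{$B$-prefix} of $w'$ if $w'\in wB^*$, and we define \emph{$B$-suffixes} symmetrically. Composition of codes will be used in the following form.

\begin{lem}\label{stop}
Let $B$ be a finite complete code, $X\subseteq B$, $W=B\setminus X$ and $S\subseteq WB^*$. Assume that only finitely many words of $WB^*$ have no $B$-prefix in $S$. Let $S'$ be the set of the words of $S$ with no proper $B$-prefix in $S$. Then $X\cup S'$ is a finite complete code. The same holds with $B^*W$ and $B$-suffixes.
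\end{lem}

\begin{proof}
The set $X\cup S'$ is a finite prefix code over the alphabet $B$, hence a code over $A$. For large $m$, each word of $B^m$ has exactly one $B$-prefix in it. Since $\mu(B)=1$, this gives $\mu(X\cup S')=1$.
\end{proof}

\subsection{Labels for the two ends of a word}

The first and last letters of a word do not suffice to detect a shift, as $a^{n+1}ba^n$ and $a^nba^{n+1}$ show. We therefore record slightly more.

Call a word \emph{periodic} if it has a period in $[1,k]$; factors of periodic words are periodic. Call $w$ \emph{rigid} if $|w|\ge4k$ and deleting $k$ letters at each end of $w$ leaves a non-periodic word. A word with a rigid factor is rigid.

For a rigid word $w$, let $\bar w$ be $w$ without its last $k$ letters, and let $\rho(w)$ be the length of the longest periodic suffix of $\bar w$. The \emph{right label} $\beta(w)$ is the pair formed by the suffix of $w$ of length $3k$ and by $\rho(w)\bmod(k+1)$. The \emph{left label} is $\alpha(w)=\beta(w^R)$. We identify the labels with the integers of $[1,N]$, where
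\[N=(k+1)q^{3k}.\]
If $w$ is rigid, then $\beta(w'w)=\beta(w)$ and $\alpha(ww')=\alpha(w)$ for every word $w'$.

\begin{lem}\label{label}
Let $z,z'$ be rigid words satisfying \eqref{close}. If $\beta(z)=\beta(z')$ then $v=v'$. If $\alpha(z)=\alpha(z')$ then $u=u'$.
\end{lem}

\begin{proof}
By symmetry we treat the first assertion, for which it suffices to prove $|v|=|v'|$. Suppose that $p=|v|-|v'|>0$. Then $\bar z'=u'g$ and $\bar z=ugh$, where $gh$ is a prefix of $f$, $|h|=p$ and $|g|\ge2k$. Since $z'$ is rigid, $g$ is not periodic.

The labels being equal, $g$ and $gh$ end with the same word $t$ of length $2k$. Hence $th$ has period $p$. Let $s$ be the longest periodic suffix of $g$, and let $p'\le k$ be a period of $s$. Then $s\ne g$ and $t$ is a suffix of $s$. By the theorem of Fine and Wilf, $t$ has period $\gcd(p,p')$, and therefore so has $s$. It follows that $sh$ has period $p$. By the choice of $s$, no longer suffix of $gh$ is periodic. Thus $\rho(z)=\rho(z')+p$ with $1\le p\le k$, which contradicts $\beta(z)=\beta(z')$.
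\end{proof}

\section{Finite completion and the prefix metric}\label{prefix}

\begin{example}
For $k\ge2$ the uniform code $A^n$ is not $\PP$-independent, since $\dP(wa,wb)=2$ for distinct letters $a,b$. (The corresponding example in \cite[Sect.~3]{N23} thus requires $k=1$.) On the other hand, $\{a,bb,bab,aaab,baab\}$ is a complete $\underline{\mathcal P_2}$-independent suffix code over $\{a,b\}$.
\end{example}

In both proofs of this section we reverse all words and work with $\dS$.

\subsection{Embedding into a finite complete code}

\begin{proposit}\label{P-completion}
If a $\PP$-independent code has a finite completion, then it has a finite $\PP$-independent completion.
\end{proposit}

\begin{proof}
Let $X$ be $\Sk$-independent and let $B$ be a finite completion of $X$. Set $W=B\setminus X$ and $n=\max(\ell(B),k)$.

The non-rigid words of $WB^*$ form a finitely branching forest for the $B$-prefix order. There are at most $kq^{4k}$ non-rigid words of each length. For large $m$, any given finitely many infinite branches pass through distinct words with lengths in $[m,m+n)$. Hence the forest has finitely many infinite branches. Choose one word on each of them, so that the chosen lengths exceed $n+k$ and differ pairwise by more than $k$. Let $S_0$ be the set of the chosen words. The set $X\cup S_0$ is $\Sk$-independent.

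By K\"onig's lemma, only finitely many non-rigid words of $WB^*$ have no $B$-prefix in $S_0$. Let $L\ge0$ bound their lengths and those of the words of $X\cup S_0$. Apply Lemma \ref{stop} to
\[S=S_0\cup\{w\in WB^*: w\text{ is rigid and }|w|\ge L+2n\alpha(w)\}.\]
We obtain a finite completion $X\cup S'$.

Let $z\in S'\setminus S_0$. Deleting its last factor over $B$ leaves a word longer than $L$ with no $B$-prefix in $S$. That word is rigid and has the same left label as $z$. Therefore
\[L+2n\alpha(z)\le|z|<L+2n\alpha(z)+n.\]
In particular $z$ is at distance greater than $k$ from $X\cup S_0$. If $z'\in S'\setminus S_0$ and $\dS(z,z')\le k$, these inequalities give $\alpha(z)=\alpha(z')$. Lemma \ref{label}, with $v=v'=\varepsilon$, then gives $z=z'$.
\end{proof}

\subsection{The least maximum length}

\begin{proposit}\label{P-length}
Let $m_k=q^{\lfloor k/2\rfloor}+q^{\lfloor(k-1)/2\rfloor}$. Every finite complete $\PP$-independent code $X$ has $\ell(X)\ge m_k-k$, and there is one with $\ell(X)\le m_k+2k$.
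\end{proposit}

\begin{proof}
\emph{Lower bound.} The case $k=1$ is trivial, so let $k\ge2$. Let $X$ be a finite complete $\Sk$-independent code. It has at most one word of length at most $r$, so its longer words have total measure at least $1-1/q$.

Let $x\in X$ with $|x|>r$. For $1\le d\le r$, a word at distance $d$ from $x$ is obtained by deleting $i$ letters on the left and adding $d-i$ others, the first added letter being different from the last deleted one. The total measure of these words is
\[\mu(x)\Bigl(1+\sum_{i=1}^{d-1}q^i(1-1/q)+q^d\Bigr)=\mu(x)(q^d+q^{d-1}).\]
Let $\Gamma$ be the ball of radius $r$ around $x$. Set $\Gamma_x=\Gamma$ if $k$ is even, and $\Gamma_x=\Gamma\cup A\Gamma$ if $k$ is odd. In the second case $\Gamma_x$ consists of $A\Gamma$ and the suffix of $x$ of length $|x|-r$. In both cases
\[\mu(\Gamma_x)=\frac{qm_k-2}{q-1}\,\mu(x).\]
The sets $\Gamma_x$ are pairwise disjoint, and their words have lengths in $[1,\ell(X)+\lceil k/2\rceil]$. Hence $\ell(X)+\lceil k/2\rceil\ge m_k-2/q\ge m_k-1$. We conclude since $\lceil k/2\rceil+1\le k$.

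\smallskip
\emph{Upper bound.} Fix $a\in A$ and start with $X=\{a\}$. Examine, by increasing length, the words that do not begin with $a$ and have length in $[k+2,m_k+2k]$. Add such a word to $X$ if it has no prefix in $X$ and is at suffix distance greater than $k$ from $X$. The result is an $\Sk$-independent prefix code. It remains to show that every word $w$ of length $m_k+2k$ has a prefix in $X$.

Otherwise, each of the $m_k+k-1$ prefixes $x$ of $w$ with $|x|\ge k+2$ was rejected because of some $x'\in X\setminus\{a,x\}$ with $|x'|\le|x|$. Write $x=us$ and $x'=u's$, where $s$ is the longest common suffix. Different prefixes $x$ yield different pairs $(u,u')$, because $X$ is a prefix code.

We count these pairs. The word $u$ is determined by its length $i\ge1$, and $j=|u'|$ satisfies $j\le i\le k-j$. If $j\ge1$, then $u'$ does not begin with $a$ and does not end with the last letter of $u$. So the number of pairs is at most
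\[k+(k-1)(q-1)+\sum_{j=2}^r(k-2j+1)(q-1)^2q^{j-2}=m_k+k-2.\]
(Both sides equal $1$ for $k=1$, and both increase by $1+(q-1)q^{\lfloor(k-1)/2\rfloor}$ from $k$ to $k+1$.) This is a contradiction.
\end{proof}

\section{Finite completion and the factor metric}\label{factor}

Both ends of the codewords now have to be protected at once. The following example shows the mechanism.

\begin{example}
Let $A=\{a,b\}$ and $Y=aA^2\cup bA^8$. This complete prefix code has two kinds of words, which we call blocks. Read a sequence of blocks from right to left. If its last letter is $a$, stop after one block. If it is $b$, stop as soon as two blocks of the same kind have been read. The words so obtained form a finite complete code, with the following lengths:
\[
\begin{array}{c|cc}
&\text{last letter }a&\text{last letter }b\\\hline
\text{first letter }a&3&6,\ 15\\
\text{first letter }b&9&18,\ 21
\end{array}
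\]
Thus the length of a codeword determines its first and last letters.
\end{example}

\begin{theorem}\label{F-completion}
Let $X$ be a finite, possibly empty, $\FF$-independent code that is prefix or suffix. Then $X$ has a finite $\FF$-independent completion $Z$ such that
\[\ell(Z)\le\bigl(6(\ell(X)+N)\bigr)^{3N^3},\qquad\text{where }N=(k+1)q^{3k}.\]
\end{theorem}

For fixed $q$ and $k$ the bound is polynomial in $\ell(X)$, which will matter in Sect.~\ref{average}. By reversal, we assume that $X$ is a suffix code. We fix
\[n=\ell(X)+N,\qquad R=(6n)^{N^2},\qquad L_i=R^{N+1+i}\quad(1\le i\le N).\]

\subsection{Removing the periodic words}

We first enlarge $X$, keeping $n$ unchanged. Consider in turn the non-empty words $t$ of length at most $k$; there are fewer than $2q^k$ of them. If no power of $t$ has a suffix in the current set $X$, add to $X$ the suffix of length $\ell(X)+k+1$ of a large power of $t$. The set remains an $\FF$-independent suffix code. At the end we have $\ell(X)\le n-4k$, because $2(k+1)q^k+4k\le N$.

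Let $W$ be the set of the words of length $n$ with no suffix in $X$. Then $B=X\cup W$ is a finite complete suffix code. Every periodic word of length $n-k$ has a suffix in $X$. Hence deleting the first $k$ letters of a word of $W$ leaves a non-periodic word. In particular, every word of $WB^*$ of length at least $2n$ is rigid.

\subsection{Recording the left label}

Apply Lemma \ref{stop} to the set of the rigid words $w\in WB^*$ with $|w|\ge L_{\alpha(w)}$. We obtain a finite complete code $Y=X\cup Y'$. Deleting from $y\in Y'$ its last factor over $B$ leaves a rigid word with the same left label. Therefore
\[L_{\alpha(y)}\le|y|<L_{\alpha(y)}+n\qquad(y\in Y').\]

The factors over $Y$ of a word $w\in Y^*$ are its \emph{blocks}. Let $c_i(w)$ be the number of its blocks that belong to $Y'$ and have left label $i$. Set
\[c(w)=\max_ic_i(w),\qquad e(w)=|w|-\sum_{i=1}^Nc_i(w)L_i.\]
The \emph{excess} $e$ is additive, and $0\le e(y)<n$ for every $y\in Y$.

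\subsection{Recording the right label}

A word $w\in Y^*Y'$ is rigid, and $\beta(w)$ is the right label of its last block. Write $w=sw^\circ$ with $s\in X^*$ and $w^\circ\in Y'Y^*$. Let $S$ be the set of the words $w\in Y^*Y'$ that satisfy at least one of the two conditions:
\begin{itemize}
\item[(a)] $c(w)\ge\beta(w)$;
\item[(b)] $e(w)\ge2n\bigl(e(w^\circ)+R^{\beta(w)}\bigr)$.
\end{itemize}
Condition (a) is the race of the example. Condition (b) interrupts long runs of blocks from $X$.

\begin{lem}\label{bounds}
Let $z\in Y^*Y'$ have no proper $Y$-suffix in $S$, and let $\beta=\beta(z)$. Then:

{\rm(i)} $c(z)\le\beta$;

{\rm(ii)} $e(z)<2n(e(z^\circ)+R^\beta)+n$;

{\rm(iii)} $e(z)<R^{\beta+1}$ and $|z|<R^{2N+2}$.
\end{lem}

\begin{proof}
Let $z^-$ be $z$ without its first block. We have $c(z^-)<\beta$, whence (i). Property (ii) is trivial if $z=z^\circ$. Otherwise $(z^-)^\circ=z^\circ$, and (ii) holds because $z^-$ does not satisfy (b).

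For (iii), write $z=s_jy_j\cdots s_1y_1$ with $s_i\in X^*$ and $y_i\in Y'$. By (i), $j\le N^2$. Set $\phi_i=e(s_iy_i\cdots s_1y_1)+R^\beta$, so that $\phi_i\ge\phi_0=R^\beta\ge n$. Applying (ii) to $s_iy_i\cdots s_1y_1$ gives
\[\phi_i<2n(\phi_{i-1}+n)+n+R^\beta\le6n\,\phi_{i-1}.\]
Thus $e(z)<\phi_j\le R^{\beta+1}$. The bound on $|z|$ follows, since $c_i(z)\le N<R$ for all $i$.
\end{proof}

By Lemma \ref{bounds}(iii), the suffix version of Lemma \ref{stop} applies to $Y$ and $S$. It yields a finite complete code $Z=X\cup S'$, with $\ell(Z)<R^{2N+2}\le(6n)^{3N^3}$.

\subsection{Independence of the resulting code}

The words $z\in S'$ are of two kinds.

\smallskip\noindent
-- If the first block of $z$ lies in $Y'$, then $z=z^\circ$, so (b) fails and (a) holds. Thus $c(z)=\beta(z)$. Since this value is reached only with the first block, $\alpha(z)$ is the unique index $i$ with $c_i(z)=\beta(z)$.

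\smallskip\noindent
-- If the first block of $z$ lies in $X$, then $c(z)<\beta(z)$ and (b) holds.

\begin{proof}[End of the proof of Theorem \ref{F-completion}]
The words of $S'$ are longer than $\ell(X)+k$, so it suffices to compare them with each other. Suppose that distinct words $z,z'\in S'$ satisfy \eqref{close}.

The sums $\sum c_i(z)L_i$ and $\sum c_i(z')L_i$ are multiples of $R^{N+2}$, and they differ by less than $R^{N+1}+k$. So they are equal. Comparing their digits in base $R$, we obtain
\begin{equation}\label{same}
c_i(z)=c_i(z')\quad(1\le i\le N),\qquad|e(z)-e(z')|\le k.
\end{equation}

Suppose that $\beta(z)<\beta(z')$. Then $c(z')=c(z)<\beta(z')$, so $z'$ satisfies (b). By Lemma \ref{bounds}(iii), $e(z')\ge2nR^{\beta(z)+1}>e(z)+k$, which contradicts \eqref{same}. By symmetry, $\beta(z)=\beta(z')$. Hence $v=v'$ by Lemma \ref{label}, and $z,z'$ are of the same kind.

If they are of the first kind, \eqref{same} gives $\alpha(z)=\alpha(z')$. Then $u=u'$ by Lemma \ref{label}, so $z=z'$, a contradiction.

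Suppose they are of the second kind, and write $z=sz^\circ$, $z'=s'z'^\circ$. By (b), Lemma \ref{bounds}(ii) and \eqref{same},
\[2n\,|e(z^\circ)-e(z'^\circ)|<n+k\le2n.\]
So $z^\circ$ and $z'^\circ$ have the same excess, hence the same length. Condition (b) also gives $|s|,|s'|>k$. Thus $z^\circ$ and $z'^\circ$ are both suffixes of $fv$, so they are equal and $\dS(s,s')\le k$.

Neither of $z,z'$ is a $Y$-suffix of the other. Hence $s\in X^*xt$ and $s'\in X^*x't$ for some $t\in X^*$ and distinct $x,x'\in X$. Since $X$ is a suffix code, the longest common suffix of $s$ and $s'$ is $gt$, where $g$ is that of $x$ and $x'$. Therefore $\dS(s,s')\ge\dS(x,x')\ge\dF(x,x')>k$, a contradiction.
\end{proof}

\section{An obstruction for the factor metric}\label{obstruction}

In view of Prop.~\ref{P-completion}, one might expect Theorem \ref{F-completion} to extend to all codes that have a finite completion. It does not.

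\begin{theorem}\label{counter}
Let $q\ge40$ and $k\ge1$. There is a finite $\FF$-independent code $X$ which has a finite completion, and such that every finite completion of $X$ contains two distinct words that differ only in their first letter or only in their last letter.
\end{theorem}

\subsection{The code}

Choose distinct letters $0,\#,a_2,\dots,a_{20},b_2,\dots,b_{20}$. For $2\le i\le20$ set $\ba_i=a_i0^k$ and $\bb_i=0^kb_i$. Let $U=\{\ba_2,\dots,\ba_{20}\}$, $V=\{\bb_2,\dots,\bb_{20}\}$, and
\[X_1=\bigcup_{i=2}^{20}\ba_iU^{i-1},\qquad X_2=\bigcup_{i=2}^{20}V^{i-1}\bb_i,\qquad X=X_1\cup X_2\cup\{0\}.\]
The construction is invariant under reversal combined with the exchange of $a_i$ and $b_i$. Each statement below therefore has a mirror version.

\begin{lem}
The set $X$ is an $\FF$-independent code and has a finite completion.
\end{lem}

\begin{proof}
The prefix code $X_1\cup\{0,b_2,\dots,b_{20}\}$ lies in a finite complete prefix code $Y$. Over the alphabet $Y$, the set $X$ is a suffix code, so it lies in a finite complete suffix code over $Y$. The latter is a finite code over $A$ of measure $1$.

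The words of $X_1\cup X_2$ have length at least $2k+2$. A common factor of a word of $X_1$ and a word of $X_2$ has length at most $k$. Two different lengths in $X_1$ differ by more than $k$. By symmetry, it remains to consider $z,z'\in\ba_iU^{i-1}$ satisfying \eqref{close}. In each of them the last non-zero letter lies in $f$ and is followed by exactly $k$ letters. Hence $|v|=|v'|$ and $|u|=|u'|$. As both words begin with $\ba_i$ and end with $0^k$, they are equal.
\end{proof}

\subsection{The structure of its finite completions}

Let $Z$ be a finite completion of $X$, and let $\Omega=U^*\#V^*$. For $w,w'\in\Omega$, write $w\preceq w'$ if $w'\in X_1^*wX_2^*$. Since $X_1$ is prefix and $X_2$ is suffix, each word of $\Omega$ lies above exactly one minimal word. Two words are \emph{compatible} if they have a common upper bound.

\begin{lem}\label{cover}
Every word of $\Omega$ is compatible with some word of $Z\cap\Omega$.
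\end{lem}

\begin{proof}
Let $\sigma=\ba_2^{20}\ba_3\ba_2^2$. We have $U^*\sigma\subseteq X_1^*$. Indeed, when a word of $U^*\sigma$ is factorized over $X_1$ from the left, a cut occurs before one of the first $20$ factors $\ba_2$ of $\sigma$. The cuts then advance by two factors at a time, until what remains is $\ba_3\ba_2^2$ or $\ba_2^2$. Both words are in $X_1$.

Next, every $z\in Z$ that is a factor of a word of $U^*$ belongs to $X_1\cup\{0\}$. Indeed, $z0^j\in0^*U^*$ for some $j\ge0$, so $z\cdot0^j\cdot\sigma\in0^*X_1^*$. Since $\sigma\in X_1^*$, the claim follows from unique factorization over $Z$.

Now let $w\in\Omega$, $m=\ell(Z)$, $x\in X_1^m$ and $y\in X_2^m$. Let $\sigma'$ be the mirror version of $\sigma$. The word
\[\ba_2^m\,\sigma\,xwy\,\sigma'\,\bb_2^m\]
is a factor of a word of $Z^*$. In the factorization of the latter, the codeword $z$ covering $\#$ lies inside $xwy$, and some cut falls inside the initial $\ba_2^m$. The codewords between this cut and $z$ belong to $X_1\cup\{0\}$. After at most $k$ codewords $0$, we reach a boundary between factors from $U$, no later than the end of $\ba_2^m$. From there up to $z$, all codewords are in $X_1$. Since $U^*\sigma\subseteq X_1^*$ and $X_1$ is prefix, there is a cut at the end of $\sigma$. The same holds on the right. Thus $xwy\in X_1^*zX_2^*$ and $z\in\Omega$.
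\end{proof}

Call $w\in\Omega$ \emph{pending} if $w\preceq z$ for every $z\in Z\cap\Omega$ compatible with $w$. Minimal words are pending. By Lemma \ref{cover}, pending words have length at most $\ell(Z)$. Call $w$ \emph{left-pending} if all the words of $X_1w$ are pending, and \emph{right-pending} if all those of $wX_2$ are.

\begin{lem}\label{split}
A pending word that is not in $Z$ is left-pending or right-pending.
\end{lem}

\begin{proof}
Let $w\notin Z$ be pending, and suppose that $x_0w$ is not pending for some $x_0\in X_1$. Some $z\in Z\cap\Omega$ is compatible with $x_0w$ without lying above it. As $z$ is compatible with $w$, we have $z=x'wy$ with $x'\in X_1^*$ and $y\in X_2^*$. Compatibility with $x_0w$ forces $x'=\varepsilon$ or $x'\in X_1^*x_0$, and the second case is excluded. Hence $wy\in Z$ with $y\in X_2^+$.

If $w$ were not right-pending either, we would also have $xw\in Z$ with $x\in X_1^+$. Then $x\cdot wy=xw\cdot y$ would have two factorizations over $Z$.
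\end{proof}

\subsection{Proof of Theorem \ref{counter}}

Assume that no two distinct words of $Z$ differ only in their first letter or only in their last letter.

Call $w\in\Omega$ a \emph{left fan} if, for every $u\in U^j$ with $0\le j\le9$, at least three words of $Uuw$ are pending. \emph{Right fans} are defined symmetrically. The word $\#$ is a left fan, since $\ba_iu\#$ is minimal for $i\ge11$. Fans are shorter than $\ell(Z)$. New fans arise as follows:

\begin{itemize}
\item[$(*)$] Let $w'\in\Omega$ and $u_1,\dots,u_{10}\in U$. If three of the words $u_i\cdots u_1w'$ $(1\le i\le10)$ are left-pending, then $w''=\ba_2u_{10}\cdots u_1w'$ is a left fan.
\end{itemize}
Indeed, let $u\in U^j$ with $0\le j\le9$. For each of the three indices $i$, the integer $s=12+j-i$ lies in $[2,20]$, and $\ba_suw''\in X_1u_i\cdots u_1w'$. This gives three distinct pending words in $Uuw''$.

Let $w$ be a fan of maximum length. By symmetry we assume that it is a left fan. For $1\le j\le10$, set $y_j=\bb_2\cdot\bb_2\bb_3\cdots\bb_{j+1}$, which is a word of $X_2$. For every $t\in U^+w$, at most two of the words $ty_j$ are right-pending. Otherwise the mirror version of $(*)$, applied to $t\bb_2$, would give a longer fan.

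Starting from $t_0=w$, we choose $t_i\in Ut_{i-1}$ for $i=1,\dots,10$. The set $Ut_{i-1}$ contains three pending words and at most one word of $Z$. Let $t,t'$ be two of its pending words outside $Z$.

\smallskip\noindent
-- If one of $t,t'$ is left-pending, we take it as $t_i$.

\smallskip\noindent
-- Otherwise both are right-pending, by Lemma \ref{split}. For each $j$, the words $ty_j$ and $t'y_j$ are then pending, and they are not both in $Z$. We take $t_i\in\{t,t'\}$ such that at least five of the words $t_iy_j$ lie outside $Z$. At most two of these are right-pending, so at least three are left-pending.

\smallskip
By $(*)$ and the maximality of $|w|$, the first case occurs at most twice. Hence $t_iy_j$ is left-pending for at least $8\cdot3=24$ pairs $(i,j)$. One of the ten values of $j$ occurs in at least three of these pairs. Applying $(*)$ to $w'=wy_j$ gives a fan longer than $w$, a contradiction. \qed

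\section{The optimal average length for the factor metric}\label{average}

We will use the following elementary fact twice. In a uniformly random word, two factors of length $m$ at given distinct positions are equal with probability $q^{-m}$, whether or not they overlap.

\subsection{A packing bound}

\begin{proposit}\label{lower}
Every finite complete $\FF$-independent code $X$ satisfies $\lambda(X)\ge kq^r/512$.
\end{proposit}

\begin{proof}
Set $\delta=1/((r+1)q^r)$. At most one word of $X$ has length at most $r$, and its measure is at most $1/2$.

For $n>r$, distinct words of $X\cap A^n$ have no common factor of length $n-r$. Each word of $A^n$ has at least one such factor. Outside a set of measure at most $\binom{r+1}2q^{r-n}$, it has $r+1$ distinct ones. Hence
\[\mu(X\cap A^n)\le\min\Bigl(q^{-r},\ \delta+\tbinom{r+1}2q^{r-n}\Bigr).\]
This is at most $8\delta$ if $r\le7$. It is at most $2\delta$ if $n\ge4r$, because $(r+1)\binom{r+1}2\le4^r$. If $r\ge8$, the remaining lengths $r<n<4r$ carry a total measure of at most $3r2^{-r}\le1/8$.

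So the words of $X$ of length at most $1/(64\delta)$ have measure at most $1/2+1/8+1/8$. Therefore $\lambda(X)\ge1/(256\delta)\ge kq^r/512$.
\end{proof}

\subsection{An independent set meeting the packing bound}

\begin{lem}\label{marker}
There is a set $K\subseteq A^{2k}$ with $\mu(K)\ge1/(8k)$ such that, in any word, distinct occurrences of words of $K$ end more than $k$ positions apart.
\end{lem}

\begin{proof}
Given $M\subseteq A^k$, let $K$ consist of the words of $A^{2k}$ in which, among the $k+1$ occurrences of factors of length $k$, exactly the last one belongs to $M$. This set has the required spacing.

Put each word in $M$ independently with probability $1/(2k)$. For a proportion at least $1-kq^{-k}\ge1/2$ of the words of $A^{2k}$, the last factor differs from the $k$ others. Each such word belongs to $K$ with probability at least $\frac1{2k}\cdot\frac12$. So some choice of $M$ gives $\mu(K)\ge1/(8k)$.
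\end{proof}

We identify $A$ with the ring $\mathbb Z_q=\mathbb Z/q\mathbb Z$. For a positive multiple $\Delta$ of $16$, let
\[H_\Delta=\{(1-s)^ah(s):a\ge0,\ \deg h<\Delta/2\}\subseteq\mathbb Z_q[s]/(s^\Delta).\]

\begin{lem}\label{pascal}
We have $\sum_\Delta|H_\Delta|\,q^{-\Delta}\le1/15$.
\end{lem}

\begin{proof}
Let $\Delta=16m$ and $c=\lceil\log_2\Delta\rceil\le m+3$. Let $1\le l<\Delta$, and let $p^\nu$ be a prime power exactly dividing $q$. The $p$-adic valuation of $l$ is at most $c-1$. Since $l\binom{q^c}l=q^c\binom{q^c-1}{l-1}$, that of $\binom{q^c}l$ is at least $\nu c-(c-1)\ge\nu$. Hence $(1-s)^{q^c}=1$ in $\mathbb Z_q[s]/(s^\Delta)$. It follows that $|H_\Delta|q^{-\Delta}\le q^{c-8m}\le2^{-4m}$, and we sum over $m\ge1$.
\end{proof}

Fix a sequence $\eta=(\eta_i)_{i\ge0}$ in $\mathbb Z_q$. We number the letters of a word from the right, $x=x_{n-1}\cdots x_0$, and set
\[\hat x_i=x_i+\eta_i,\qquad\Phi_x(t)=\sum_{i=r}^{n-1}\hat x_it^i.\]
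Call $n$ \emph{admissible} if $n\ge4k$ and $16$ divides $n$. Let $D_\eta$ be the set of the words $x$ of admissible length $n$ that satisfy:
\begin{itemize}
\item[(d1)] $x\in A^*KA^k$;
\item[(d2)] $\Phi_x(t)\equiv\sum_{l=0}^{r-1}x_{r-1-l}(t-1)^l\pmod{(t-1)^r}$;
\item[(d3)] $\sum_{l=0}^{\Delta-1}\hat x_{n-1-l}s^l\notin H_\Delta$ for every positive multiple $\Delta\le k$ of $16$.
\end{itemize}
Condition (d2) determines the last $r$ letters of $x$ from the others. It is void if $r=0$.

\begin{lem}\label{D}
For every $\eta$, the set $D_\eta$ is $\FF$-independent.
\end{lem}

\begin{proof}
Let $x=ufv$ and $x'=u'fv'$ be words of $D_\eta$ with $|u|+|u'|+|v|+|v'|\le k$. Let $n\ge n'$ be their lengths and $\Delta=n-n'$, a multiple of $16$.

The two occurrences given by (d1) lie inside $f$, and they end $k-|v|$ and $k-|v'|$ letters before its end. By Lemma \ref{marker}, $|v|=|v'|$. Set $j=|v|$ and $i=|u'|$. Then $|u|=i+\Delta$, and $2i+2j+\Delta\le k$ gives $i+\Delta/2\le r-j$.

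The letters of $x$ and $x'$ with indices in $[j,n'-i)$ coincide. Hence
\[\Phi_x(t)-\Phi_{x'}(t)=t^{n'-i}g(t),\qquad\deg g<i+\Delta,\]
and by (d2) this polynomial is divisible by $(t-1)^{r-j}$. As $t$ is invertible modulo any power of $t-1$, we obtain
\[g(t)=(t-1)^{i+\Delta/2}h(t),\qquad\deg h<\Delta/2.\]

If $\Delta=0$, then $g=0$. So $u=u'$, and (d2) gives $x=x'$. If $\Delta>0$, reversing the polynomials gives
\[s^{i+\Delta-1}g(1/s)=(1-s)^{i+\Delta/2}\cdot s^{\Delta/2-1}h(1/s).\]
Modulo $s^\Delta$, the left-hand side is $\sum_{l<\Delta}\hat x_{n-1-l}s^l$ and the right-hand side lies in $H_\Delta$. This contradicts (d3).
\end{proof}

Now let $\eta$ and an infinite word $\omega=\omega_0\omega_1\cdots$ be random, all their entries being independent and uniform. Let $T$ be the length of the shortest prefix of $\omega$ in $D_\eta$, with $T=\infty$ if there is none.

\begin{lem}\label{hit}
There is a positive integer $I\le148kq^r$ such that $\Pr(T>jI)\le(3/4)^j$ for every integer $j\ge0$.
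\end{lem}

\begin{proof}
Let $E_n$ be the event $\omega_0\cdots\omega_{n-1}\in D_\eta$. Let $\mathcal G_n$ be the $\sigma$-algebra generated by the $\omega_i$ and $\eta_i$ with $i<n$, so that $E_n\in\mathcal G_n$.

Let $n$ be admissible, and condition on $\mathcal G_{n-3k}$. This fixes the first $k$ letters of $\omega$. Condition (d3) then depends only on $\eta_{n-k},\dots,\eta_{n-1}$, and by Lemma \ref{pascal} it holds with a constant probability $\pi\ge14/15$. Condition (d1) depends only on $\omega_{n-3k},\dots,\omega_{n-k-1}$. Condition (d2) prescribes the last $r$ letters in terms of everything else. Therefore
\[\Pr(E_n\mid\mathcal G_{n-3k})=p,\qquad\text{where }p=\pi\mu(K)q^{-r}\ge\frac1{9kq^r}.\]

Set $m=9kq^r$ and $I=16m+4k$. The interval $(jI+4k,(j+1)I]$ contains $m$ admissible integers $n$. Let $C$ be the number of them for which $E_n$ occurs. Then $\mathbb E(C\mid\mathcal G_{jI})=mp\ge1$.

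Suppose that the first of these events to occur is $E_n$; this is decided by $\mathcal G_n$. By Lemma \ref{marker}, at most three events $E_{n'}$ with $n\le n'<n+3k$ occur. For admissible $n'\ge n+3k$, we have $\Pr(E_{n'}\mid\mathcal G_n)=p$. Hence
\[mp\le(3+mp)\Pr(C>0\mid\mathcal G_{jI}).\]
So $\Pr(C>0\mid\mathcal G_{jI})\ge1/4$, and the lemma follows by induction on $j$.
\end{proof}

\subsection{Truncation and completion}

\begin{theorem}\label{upper}
For all $q\ge2$ and $k\ge1$, there is a finite complete $\FF$-independent code $Z$ with $\lambda(Z)\le600kq^{\lfloor k/2\rfloor}$.
\end{theorem}

\begin{proof}
Fix $j\ge1$. Let $X_\eta$ be the set of the words of $D_\eta$ of length at most $jI$ with no proper prefix in $D_\eta$. By Lemma \ref{D}, it is a finite $\FF$-independent prefix code. By Theorem \ref{F-completion}, it has a finite $\FF$-independent completion $Z_\eta$ whose words have length at most $\Lambda_j=(6(jI+N))^{3N^3}$. Thus
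\[\lambda(Z_\eta)\le\lambda(X_\eta)+(1-\mu(X_\eta))\Lambda_j.\]
By Lemma \ref{hit}, the mean of the right-hand side over $\eta$ is at most
\[\mathbb E(T)+\Pr(T>jI)\Lambda_j\le4I+(3/4)^j\Lambda_j.\]
We have $4I\le592kq^r$, and $\Lambda_j$ is a polynomial in $j$. For large $j$ the mean is therefore at most $600kq^r$, so some $\eta$ gives the required code.
\end{proof}

\section{Concluding remarks}\label{conclusion}

For both the prefix and the factor metric, finite complete codes can detect any number of errors. The two metrics differ when a given code has to be completed. Three questions remain open.

\smallskip\noindent
-- What is the least maximum length of a finite complete $\FF$-independent code? It is at least $kq^r/512$ by Prop.~\ref{lower}, and at most $(6N)^{3N^3}$ by Theorem \ref{F-completion}. We do not know whether it is singly exponential in $k$.

\smallskip\noindent
-- Theorem \ref{counter} uses $40$ letters, and it rules out finite $\FF$-independent completions only for $k\ge2$. Does an obstruction exist over two letters, or for $k=1$?

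\smallskip\noindent
-- The constants $1/512$ and $600$ have not been optimized. For fixed $q$, does the optimal average length divided by $kq^{\lfloor k/2\rfloor}$ converge as $k$ tends to infinity with fixed parity?

\begin{thebibliography}{99}

\bibitem{BPR10} J.~Berstel, D.~Perrin, and C.~Reutenauer. \emph{Codes and Automata}. Cambridge University Press, 2010.

\bibitem{CP02} C.~Choffrut and G.~Pighizzini. Distances between languages and reflexivity of relations. \emph{Theoret. Comput. Sci.}, 286:117--138, 2002.

\bibitem{CS86} J.~H. Conway and N.~J.~A. Sloane. Lexicographic codes: error-correcting codes from game theory. \emph{IEEE Trans. Inform. Theory}, 32:337--348, 1986.

\bibitem{DGPR26} C.~De~Felice, E.~Gilburg, D.~Perrin, and C.~Reutenauer. Some results on finite maximal codes. arXiv:2612.42700, 2026.

\bibitem{ER86} A.~Ehrenfeucht and G.~Rozenberg. Each regular code is included in a maximal regular code. \emph{RAIRO Inform. Th\'eor. Appl.}, 20:89--96, 1986.

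\bibitem{F82} H.~Faure. Discr\'epance de suites associ\'ees \`a un syst\`eme de num\'eration (en dimension $s$). \emph{Acta Arith.}, 41:337--351, 1982.

\bibitem{FW65} N.~J. Fine and H.~S. Wilf. Uniqueness theorems for periodic functions. \emph{Proc. Amer. Math. Soc.}, 16:109--114, 1965.

\bibitem{KM16} S.~Konstantinidis and M.~Mastnak. Embedding rationally independent languages into maximal ones. \emph{J. Autom. Lang. Comb.}, 21:311--338, 2016.

\bibitem{K82} W.~Krieger. On the subsystems of topological Markov chains. \emph{Ergodic Theory Dynam. Systems}, 2:195--202, 1982.

\bibitem{L00} N.~H. Lam. Finite maximal infix codes. \emph{Semigroup Forum}, 61:346--356, 2000.

\bibitem{L01} N.~H. Lam. Finite maximal solid codes. \emph{Theoret. Comput. Sci.}, 262:333--347, 2001.

\bibitem{M67} Al.~A. Markov. An example of an independent system of words which cannot be included in a finite complete system (in Russian). \emph{Mat. Zametki}, 1:87--90, 1967.

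\bibitem{N22} J.~N\'eraud. When variable-length codes meet the field of error detection. In \emph{Algebraic Informatics (CAI 2022)}, Lecture Notes in Comput. Sci. 13706, pages 203--222, 2022.

\bibitem{N23} J.~N\'eraud. Topologies for error-detecting variable-length codes. arXiv:2309.01997, 2023.

\bibitem{R77} A.~Restivo. On codes having no finite completions. \emph{Discrete Math.}, 17:309--316, 1977.

\bibitem{R85} C.~Reutenauer. Noncommutative factorization of variable-length codes. \emph{J. Pure Appl. Algebra}, 36, 1985.

\bibitem{RT97} M.~Yu. Rosenbloom and M.~A. Tsfasman. Codes for the $m$-metric. \emph{Problems Inform. Transmission}, 33:45--52, 1997.

\bibitem{S66} M.-P. Sch\"utzenberger. On a question concerning certain free submonoids. \emph{J. Combin. Theory}, 1:437--442, 1966.

\end{thebibliography}
\end{document}
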